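# Content Promotion with Network Diffusion: A $(1-\epsilon)$-Approximation in $\tilde{\mathcal O}(n+\epsilon^{-3/2})$ Time

Claude

*Autonomous unpublished manuscript*

A content platform must decide which contents to promote and how much exposure each of them receives. Lin et al. modeled this decision as the candidate generation and promotion (CGP) problem and gave a $(1-\frac1e)(1-\epsilon)$-approximation algorithm. We give a randomized $(1-\epsilon)$-approximation algorithm that runs in $\tilde{\mathcal O}(n+\epsilon^{-3/2})$ time on inputs of size $n$, for every size of the candidate set. It applies to all concave piecewise-quadratic rewards. It therefore also covers the cardinality-constrained continuous knapsack problem, whose known approximation scheme is at least cubic in the number of items. The key step is a cancellation theorem: when partial solutions are stored at several scales, the error of combining $r$ lists grows with $\log r$ rather than with $r$. We also show that an exponent below $3/2$ would give a faster algorithm for verifying bounded monotone $(\max,+)$-convolutions.

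*Key words*: Content promotion, Approximation scheme, Cardinality constraint, Monotone convolution

## 1. Introduction

Online platforms hold far more content than they can show. In each period, a platform selects a small candidate set from its corpus and divides its promotion slots among the candidates. A promoted content is adopted both by the users who see it and by the users whom they influence. The pool of non-adopters is limited, so the return from promoting one content is concave in its exposure. The two decisions must therefore be made together.

Lin et al. (working paper) formulated this task as the CGP problem. They proved that it is NP-hard and that the value of a candidate set is monotone submodular. For a corpus $\mathcal V$ and at most $K$ candidates, their DTLU algorithm attains the ratio $(1-\frac1e)(1-\epsilon)$ in $\mathcal O(\frac{|\mathcal V|}{\epsilon}\log(\frac{|\mathcal V|}{\epsilon})K)$ time. The factor $1-\frac1e$ is avoidable. Bai and Cardonha (2023) attain $1-\epsilon$ under the same constraints, in $\mathcal O(|\mathcal V|n^2K/\epsilon)$ time for piecewise-linear rewards with $n$ pieces in total. This cost is high for a large corpus. Can a platform come arbitrarily close to the optimum in about the time needed to read its data? How much must it pay for the accuracy?

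In this study, we show that $\tilde{\mathcal O}(n+\epsilon^{-3/2})$ time suffices. The algorithm splits the corpus at random and merges lists of partial solutions along a tree. The obstacle is that every list is rounded and a level of the tree contains up to about $K$ lists. The usual remedy makes each list $K$ times finer, which is too slow. We instead construct short lists whose errors can be made to cancel.

### 1.1. Contribution and organization

We make three contributions.

- **A faster approximation scheme.** Theorem 1 gives a feasible $(1-\epsilon)$-approximation in $\tilde{\mathcal O}(n+\epsilon^{-3/2})$ time, which is near-linear whenever $\epsilon\ge n^{-2/3}$. Up to logarithmic factors, it improves the running time of DTLU for $\epsilon>(|\mathcal V|K)^{-2}$, and that of Bai and Cardonha for $\epsilon>(|\mathcal V|n^2K)^{-2}$.
- **Cancellation of errors across lists.** Theorem 2 replaces all parts of a solution simultaneously by members of sparse lists. The total loss exceeds the resolution of a single list by only a polylogarithmic factor.
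- **A barrier at the exponent $3/2$.** Proposition 2 reduces the verification of bounded monotone convolutions to the CGP problem with $K=3$.

Section 2 discusses earlier work. Section 3 states the main result and reformulates the problem. Section 4 develops the cancellation theorem, Section 5 presents the algorithm and the barrier, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature Review

This paper is related to research on content promotion, on cardinality-constrained knapsack problems, and on convolution-based algorithms.

### 2.1. Content promotion

Lin et al. (working paper) derive the CGP objective from a variant of the Bass (1969) model in which the platform controls exposure. The journal version (Lin et al. 2024) revises the model and again obtains the ratio $1-\frac1e$ from submodularity. We adopt the offline problem of the working paper. Our analysis uses separability and concavity in place of submodularity.

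### 2.2. Knapsack problems with a cardinality constraint

De Farias and Nemhauser (2003) studied the continuous knapsack problem with a cardinality constraint and linear rewards. The work closest to ours is Bai and Cardonha (2023), who treat concave piecewise-linear rewards and extend their scheme to a class of Lipschitz rewards. For indivisible items, Caprara et al. (2000) gave the first fully polynomial scheme, and Li and Lee (2020) reached $\tilde{\mathcal O}(n+\min\{K,1/\epsilon\}^2/\epsilon^2)$ time. Separable problems with few constraints are known to have small duality gaps (Aubin and Ekeland 1976). Our Proposition 1 is an instance of this Shapley–Folkman principle.

### 2.3. Convolution-based algorithms

Chi et al. (2022) compute bounded monotone $(\max,+)$-convolutions of length $N$ in $\tilde{\mathcal O}(N^{3/2})$ time. Bringmann et al. (2024) extend this to general value ranges. Bringmann and Cassis (2022) brought such convolutions to knapsack problems.

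For 0–1 knapsack with a capacity that may be exceeded by a factor $1+\epsilon$, Chen et al. (2025) obtained the exponent $7/4$, and Chen et al. (2026) obtained $3/2$. The latter algorithm orders items by efficiency and exchanges sets of different sizes, so it does not directly accommodate a cardinality constraint or curved rewards. We reach the same exponent with both features by a different argument.

We borrow several tools from this literature: two-stage random splitting (Bringmann 2017), restriction of tables to concentration windows (Bringmann et al. 2024), encoding of lists by prefix maxima (see Chen et al. 2026), and witness recovery by isolation (Bringmann and Cassis 2022). To our knowledge, the covering lists and the cancellation argument of Section 4 are new.

## 3. Problem Setup

### 3.1. Offline CGP problem and main result

Each content $v\in\mathcal V$ has a reward function $f_v:[0,1]\to\mathbb R_+$ that is continuous, concave, nondecreasing and piecewise quadratic, with $f_v(0)=0$. Let $n$ be the total number of pieces, and let $K\le|\mathcal V|$. We consider

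$$
\mathrm{OPT}=\max\Big\{\sum_{v\in\mathcal V}f_v(x_v):\ \boldsymbol x\ge\boldsymbol 0,\ \ \sum_{v\in\mathcal V}x_v\le1,\ \ |\{v:x_v>0\}|\le K\Big\}. \tag{1}
$$

In the CGP problem, $x_v$ is the promotion probability of $v$. There are $m$ users with $L$ slots each. Content $v$ has diffusion parameters $p_v,q_v\in[0,1]$, a number $A_v$ of adopters, and a discounted number $\tilde A_v$ of adopters. Its reward is $\mu_vx-\lambda_vx^2$ for $0\le x\le s_v=\frac1L(1-\frac{A_v}m)$, where

$$
\lambda_v=mL^2q_vp_v^2,\qquad \mu_v=Lp_v\big[m+q_v(m-1+p_v-A_v-\tilde A_v)\big].
$$

This reward is nondecreasing on $[0,s_v]$ (Lin et al., working paper, Lemma 1). Extending it as a constant beyond $s_v$ gives an instance of (1) with $n\le2|\mathcal V|$, and any solution can be truncated at $s_v$ without loss. Lin et al. write the probability constraint as an equality. Their set function and algorithm allow unused probability when $\sum_{v\in V}s_v<1$, so (1) is the problem to which their guarantee refers.

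Arithmetic operations, comparisons and square roots have unit cost. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $n/\epsilon$.

**THEOREM 1.** *For every $\epsilon\in(0,1)$, Algorithm 1 runs in $\tilde{\mathcal O}(n+\epsilon^{-3/2})$ time and returns a feasible solution of (1). With probability at least $2/3$, its reward is at least $(1-\epsilon)\mathrm{OPT}$.*

Keeping the best of several runs reduces the failure probability exponentially. The cases $K=1$ and $\mathrm{OPT}=0$ are trivial, and we exclude them from now on.

### 3.2. Lagrangian relaxation

For $\eta\ge0$, let $g_v(\eta)=\max_{x\in[0,1]}\{f_v(x)-\eta x\}$. Let $Z(\eta)$ be $\eta$ plus the sum of the $K$ largest values $g_v(\eta)$. Weak duality gives $\mathrm{OPT}\le Z(\eta)$.

**PROPOSITION 1.** *In $\tilde{\mathcal O}(n)$ time, one can find $\eta\ge0$ and a feasible solution with reward at least $\frac{K-1}{K+1}Z(\eta)$.*

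*Proof of Proposition 1:* A *response* to $\eta$ selects $K$ contents with the largest $g_v(\eta)$ and gives each a maximizing $x_v$. Its *load* is $\sum_vx_v$. Some response to $0$ has load $K$. Every response to $Z(0)$ has load at most $1$, because it satisfies $Z(0)x_v\le f_v(1)$.

Since $Z(0)\le K\cdot\mathrm{OPT}$, after $\mathcal O(\log K)$ bisection steps we have $\eta<\eta'\le\eta+Z(\eta)/K^2$, with responses of load at least $1$ and at most $1$, respectively. Match the contents of the two responses, with common contents matched to themselves. Pass from the first response to the second one pair at a time. If $v$ is replaced by $v'$ with probability $x'$, then

$$
f_{v'}(x')-\eta x'\ge g_{v'}(\eta')\ge g_v(\eta')\ge g_v(\eta)-(\eta'-\eta).
$$

Some two consecutive vectors have a convex combination of load $1$. It has at most $K+1$ positive entries. By concavity, its reward is at least $Z(\eta)-K(\eta'-\eta)\ge\frac{K-1}KZ(\eta)$. If it has $K+1$ positive entries, delete the least rewarding one. □

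This proves Theorem 1 when $\epsilon\ge2/K$. We thus assume $\epsilon<\Gamma:=2/K$. Fix the above $\eta$ and rescale so that $Z(\eta)=1$. Write $g_v=g_v(\eta)$, and let $\theta$ be the $K$th largest $g_v$. Then

$$
\eta\le1,\qquad \theta\le\Gamma,\qquad \mathrm{OPT}\ge\max\{1-\Gamma,\ 1/3\}.
$$

It suffices to achieve additive error $\epsilon/3$.

### 3.3. Parameterized reformulation

Call $v$ *essential* if $g_v>\theta+\Gamma$. For essential $v$, let $\underline x_v$ be the smallest $x$ with $f_v(x)-\eta x\ge g_v-\Gamma$. For other $v$, let $\underline x_v=0$. Put $B=1-\sum_v\underline x_v$.

The algorithm guesses the largest value of $x_v-\underline x_v$ through a parameter $W\in\{2^i/K:0\le i\le\lceil\log_2K\rceil\}$. Define

$$
\kappa=8\Gamma/W\in[4\Gamma,16],\qquad \Pi=[\kappa/2,\ \kappa+8].
$$

We refer to the elements of $\Pi$ as *prices*. A *record* $a$ on a set $P\subseteq\mathcal V$ consists of:

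- a set $V\subseteq P$ that contains all essential contents of $P$;
- values $x_v\in[\underline x_v,\min\{1,\underline x_v+W\}]$ for $v\in V$;
- a *mark* in $\{0,1\}$, which may equal $1$ only if $W=1/K$ or some $v\in V$ has $x_v-\underline x_v\ge W/2$.

Its *count*, *weight*, *reduced cost* and *height* are

$$
c(a)=|V|,\qquad w(a)=\sum_{v\in V}(x_v-\underline x_v),
$$

$$
z(a)=\sum_{v\in P}(g_v-\theta)^+-\sum_{v\in V}\big(f_v(x_v)-\eta x_v-\theta\big),\qquad h(a)=z(a)+\kappa w(a).
$$

Each content contributes a nonnegative amount to each of these quantities. Records on disjoint sets are added by taking their union and the larger mark, and all four quantities are additive.

A record on $\mathcal V$ with count $K$ and mark $1$ is *full*. Its *loss* is

$$
\Phi(a)=z(a)+\max\Big\{8(B-w(a)),\ \tfrac\kappa2(w(a)-B)\Big\}=\max_{\pi\in\Pi}\big\{h(a)-\pi w(a)+(\pi-\kappa)B\big\}. \tag{2}
$$

**LEMMA 1.** *(i) We have $0\le B\le1$. For some $W$, there is a full record $a^*$ with $\Phi(a^*)=1-\mathrm{OPT}\le\Gamma$.*

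*(ii) Let $a$ be a full record with $\Phi(a)\le2\Gamma$. Then $z(a)\le2\Gamma$, $|h(a)-\kappa B|\le4\Gamma$ and $h(a)\le2\kappa$. Moreover, $a$ can be converted in linear time into a feasible solution with reward at least $1-\Phi(a)$.*

*Proof of Lemma 1:* We have $1=\eta+K\theta+\sum_v(g_v-\theta)^+$. Hence every allocation to a set $V$ of $K$ contents, with reduced cost $z$ given by the formula above, satisfies

$$
\sum_{v\in V}f_v(x_v)=1-z+\eta\Big(\sum_{v\in V}x_v-1\Big). \tag{3}
$$

Proof of (i): By monotonicity, an optimal solution can be padded so that $|V|=K$ and $\sum_vx_v=1$. By (3), $z=1-\mathrm{OPT}\le\Gamma$. No content can contribute more than $\Gamma$ to $z$, so every essential $v$ is selected and has $x_v\ge\underline x_v$. The weight is then $B$, so $B\ge0$. Take the smallest $W$ with $W\ge\max_{v\in V}(x_v-\underline x_v)$. This choice permits mark $1$.

Proof of (ii): The three inequalities follow from $z\le\Phi$, from $|h-\kappa B|\le z+\kappa|w-B|\le2\Phi$, and from $4\Gamma\le\kappa$. Let $e=w-B=\sum_vx_v-1$. If $e\le0$, the record is feasible and (3) gives the claim.

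Suppose $e>0$ and $W=1/K$, so that $\kappa/2=8$. The reward (3) is at most $1+e$. By concavity, dividing all $x_v$ by $1+e$ loses at most $e$, which suffices.

Suppose $e>0$ and $W>1/K$. Then $e\le4\Gamma/\kappa=W/2$, and the mark provides a content $v$ with $w_v:=x_v-\underline x_v\ge W/2$. Whether or not $v$ is essential, $f_v(\underline x_v)-\eta\underline x_v\ge g_v-2\Gamma$. Therefore $f_v(x_v)-f_v(\underline x_v)\le\eta w_v+2\Gamma$. By concavity, lowering $x_v$ by $e$ loses at most $e(\eta+2\Gamma/w_v)\le e(\eta+\kappa/2)$. The claim again follows from (3). □

## 4. Sparse Lists of Partial Solutions

In this section, we specify which records a list must retain and bound the loss from using only those records.

### 4.1. Covering lists

Let $\ell$ be the smallest power of two with $\ell\ge C\log_2(2/\epsilon)$, where $C$ is a sufficiently large absolute constant. Constants in $\mathcal O(\cdot)$ do not depend on $C$. Let $R$ be the power of two in $[K,2K)$, and put $r_{\max}=R\ell^2$. Let $J$ be the smallest integer with

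$$
\delta:=2^{-J}\Gamma\le\epsilon/\ell^4.
$$

Since $K<2/\epsilon$, both $J$ and $1+\log_2r_{\max}$ are at most $\ell$. Also $J\ge1$ and $48\delta\le\Gamma$. The *scales* are $\sigma_j=2^j\delta$ for $0\le j\le J$, so $\sigma_J=\Gamma$.

Coarser scales receive finer price grids. For $j<J$, let $H_j\subset\Pi$ be a geometric grid that contains both endpoints and has consecutive ratios at most $1+2^{-j}$. For the top scale, put $s_0=2^{-J}\kappa/r_{\max}$ and

$$
H_J=\Pi\cap\Big(\{\kappa\}\cup\{\kappa\pm s_0(1+2^{-J})^i:i=0,1,\dots\}\Big).
$$

These grids can be taken with $|H_j|=\mathcal O(2^j\ell)$ for all $j\le J$.

Let $Q$ be a list of records on $P$, and let $a$ be a record on $P$. Put $\tau(a)=\delta\,(1/r+h(a)/\kappa)$. We say that $Q$ *covers $a$ at level $r$* if, for every $j\le J$ and $\pi\in H_j$, there are a record $b\in Q$ with the count and mark of $a$ and a number $\Delta$ such that

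$$
|\Delta|\le\sigma_j/2,\qquad h(b)\le h(a)+\Delta,\qquad w(b)\ge w(a)+\Delta/\pi-\tau(a). \tag{4}
$$

Thus $b$ trades height for weight at price $\pi$ or better. We have no control over the sign of the trade $\Delta$.

### 4.2. Cancellation of errors

The following lemma shows that a suitable choice of scales and prices balances arbitrary trades.

**LEMMA 2.** *Let $G_j=H_j$ for $j<J$, and let $G_J=\Pi$. Suppose that a number $\Delta_i(j,\pi)\in[-\sigma_j,\sigma_j]$ is given for every $i\in\{1,\dots,r\}$, $j\le J$ and $\pi\in G_j$. Then there are choices $j_i$ and $\pi_i\in G_{j_i}$ such that*

$$
\sum_{i=1}^r\Big(1-\frac{\pi}{\pi_i}\Big)\Delta_i(j_i,\pi_i)\le29J\delta\,(1+\log_2r)\qquad\text{for all }\pi\in\Pi.
$$

*Proof of Lemma 2:* We outline the argument here and give it in full in Appendix A. At each scale, we raise the price until the trades balance to within $2\sigma_j$. If their total volume is small, the coarseness of the price grid costs little. If it is large, a few indices can correct any imbalance of order $\sigma_j$. We reserve them and move to the next scale. The reserves are then used from coarse to fine. We choose the sign of each remaining imbalance so that the price difference between adjacent scales yields a gain. □

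**THEOREM 2.** *Let $a=a_1+\dots+a_r$ be a full record with $\Phi(a)\le2\Gamma$ and $r\le r_{\max}$. Suppose that $Q_i$ covers $a_i$ at level $r$ for each $i$. Then there are $b_i\in Q_i$, with the counts and marks of the $a_i$, such that*

$$
\Phi(b_1+\dots+b_r)\le\Phi(a)+\mathcal O(\ell^2\delta)\qquad\text{and}\qquad|h(b_i)-h(a_i)|\le4\Gamma\ \text{ for all }i.
$$

*Proof of Theorem 2:* Write $\tau_i=\tau(a_i)$ and $\xi_i=\delta/r+2^{-J}(z(a_i)+\kappa\tau_i)$. By Lemma 1(ii), $\sum_i\tau_i\le3\delta$ and $\sum_i\xi_i\le51\delta$. We claim that for all $j\le J$ and $\pi\in G_j$, there are $b\in Q_i$ and $|\Delta|\le\sigma_j$ with

$$
h(b)\le h(a_i)+\Delta+\xi_i,\qquad w(b)\ge w(a_i)+\Delta/\pi-\tau_i. \tag{5}
$$

For $j<J$, this follows from (4). For $j=J$, write $\pi=\kappa+s$. If $|s|<s_0$, put $s'=0$. Otherwise choose $s'$ with $\kappa+s'\in H_J$ and $1\le s/s'\le1+2^{-J}$. Let $b$ and $\Delta'$ satisfy (4) at scale $J$ and price $\pi'=\kappa+s'$. Put $u=\Delta'/\pi'$ and $\Delta=\pi u$.

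Since $\pi\le2\pi'$, we have $|\Delta|\le\sigma_J$. The weight inequality is unchanged. It remains to show that $\Delta'-\Delta=(s'-s)u$ is at most $\xi_i$. If $s'=0$, it is at most $s_0\Gamma/\kappa\le\delta/r$. Otherwise, (4) gives

$$
0\le z(b)=h(b)-\kappa w(b)\le z(a_i)+s'u+\kappa\tau_i,
$$

and so $(s'-s)u=(s/s'-1)(-s'u)\le2^{-J}(z(a_i)+\kappa\tau_i)$. This proves (5).

Apply Lemma 2 to the numbers $\Delta$ in (5), and let $b_i$ be the corresponding records. Every $\pi\in\Pi$ is at most $24$. Hence the total of $h-\pi w$ increases by at most

$$
29J\delta(1+\log_2r)+51\delta+72\delta=\mathcal O(\ell^2\delta).
$$

By (2), the same bound holds for $\Phi$.

Finally, each $b_i$ satisfies (4) for some scale and grid price. Therefore $h(b_i)\le h(a_i)+\Gamma/2$, and

$$
h(b_i)\ge\kappa w(b_i)\ge\kappa w(a_i)-\Gamma-\kappa\tau_i=h(a_i)-z(a_i)-\Gamma-\kappa\tau_i\ge h(a_i)-4\Gamma.\qquad\square
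$$

## 5. Approximation Scheme

### 5.1. Building and merging lists

We index the levels of the merging tree by the powers of two $r\le r_{\max}$. Put

$$
k_r=\max\{1,K/r\},\qquad\rho_r=\max\{1,(rW)^{-1/2}\}.
$$

Since $W\ge1/K$, we have $\rho_r\le\sqrt{k_r}$. A record is *admissible at level $r$* if

$$
z\le2\Gamma,\qquad|c-K/r|\le\ell^5\sqrt{k_r},\qquad|h-\kappa B/r|\le\ell^5\Gamma\rho_r. \tag{6}
$$

The next two lemmas are proved in Appendix B.

**LEMMA 3.** *Suppose that the rewards of the contents in $P$ have $n_P$ pieces in total. In $\tilde{\mathcal O}(n_P+\Gamma/\delta)$ time, one can build a list of size $\tilde{\mathcal O}(\Gamma/\delta)$ that covers, at every level, all records on $P$ with $c\le1$ and $z\le2\Gamma$.*

**LEMMA 4.** *Let $Q'$ and $Q''$ be lists on disjoint sets, all of whose records are admissible at level $2r$. In $\tilde{\mathcal O}(|Q'|+|Q''|+\epsilon^{-3/2}/r)$ time, one can build a list $Q\subseteq Q'+Q''$ of size $\tilde{\mathcal O}(1/(r\epsilon))$. With probability at least $1-2^{-\ell}$, it covers at level $r$ every record of $Q'+Q''$ with $h\le2\kappa$.*

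### 5.2. Algorithm and analysis

In Algorithm 1, inadmissible records are deleted from each list as soon as it is built. A merged record stores its count, mark, weight and height, with pointers to its two parts.

**Algorithm 1** Multi-scale merging

**Input:** rewards $f_v$, capacity $K$ and accuracy $\epsilon$.
**Result:** a feasible solution of (1).

1. Compute $\eta$ and the solution of Proposition 1. If $\epsilon\ge2/K$, return that solution.
2. For each value of $W$, do the following.
   - (a) Assign each content independently and uniformly to one of $R$ groups.
   - (b) Run $\ell$ independent trials in each group. A trial assigns the contents of the group independently and uniformly to $\ell^2$ leaves at level $r_{\max}$ and builds their lists by Lemma 3. It then merges them by Lemma 4 along a complete binary tree, up to level $R$. The list of the group is the union of the $\ell$ resulting lists.
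   - (c) For $r=R/2,R/4,\dots,1$, put the $2r$ current lists in a fresh uniformly random order. Merge those in positions $2i-1$ and $2i$ to form node $i$ of level $r$.
   - (d) Take a full record of smallest loss in the final list. If one exists and its loss is at most $2\Gamma$, convert it by Lemma 1(ii).
3. Return the best solution found.

*Proof of Theorem 1:* We give the running time and an outline of the guarantee here. Appendix B proves the guarantee in full.

The output is always feasible. There are $\mathcal O(\ell)$ values of $W$. For each of them, every content belongs to $\ell$ leaves, so the leaves cost $\tilde{\mathcal O}(n+K\Gamma/\delta)=\tilde{\mathcal O}(n+1/\epsilon)$. Level $r$ has at most $\ell r$ merges, each of cost $\tilde{\mathcal O}(\epsilon^{-3/2}/r)$. There are at most $\ell$ levels, so the total time is $\tilde{\mathcal O}(n+\epsilon^{-3/2})$.

For the guarantee, we split $a^*$ among the leaves and apply Theorem 2 once per level. The loss increases by $\mathcal O(\ell^3\delta)\le\epsilon/3$ in total. The replacements made at one level are fixed before the next order is drawn. Their effects therefore concentrate, and no record that we need violates (6). □

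### 5.3. A barrier to smaller exponents

In *bounded monotone convolution verification*, we are given nondecreasing sequences $D_1,D_2:\{0,\dots,N\}\to\{0,\dots,N\}$ and $D_3:\{0,\dots,2N\}\to\{0,\dots,2N\}$. We must decide whether $D_1[i]+D_2[j]>D_3[i+j]$ for some $i,j$. The best exponent known to us is $3/2$, obtained by computing the convolution (Chi et al. 2022).

**PROPOSITION 2.** *Let $\beta\ge1$. If the CGP problem with $K=3$ has a $(1-\epsilon)$-approximation algorithm with running time $\tilde{\mathcal O}((n+1/\epsilon)^\beta)$, then the verification problem can be solved in $\tilde{\mathcal O}(N^\beta)$ time.*

The proof, in Appendix B, adapts the three-item reductions from convolution to knapsack (Cygan et al. 2019, Bringmann et al. 2024) to divisible items. The proposition is a reduction and does not give an unconditional lower bound.

## 6. Conclusion

We have shown that the offline CGP problem can be approximated within $1-\epsilon$ in $\tilde{\mathcal O}(n+\epsilon^{-3/2})$ time. Neither the cardinality constraint nor the curvature caused by diffusion raises the exponent above the best one known for the ordinary knapsack problem with a relaxed capacity.

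Several questions remain. First, the logarithmic factors are large, and we have not tested the algorithm numerically. Second, we do not know a deterministic algorithm with the same running time. Third, multiple user types lead to several probability constraints and would require a higher-dimensional form of Lemma 2.

## References

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3):225–245.

Bai, M. and Cardonha, C. (2023). Cardinality-constrained continuous knapsack problem with concave piecewise-linear utilities. arXiv:2302.03781.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Science*, 15(5):215–227.

Bringmann, K. (2017). A near-linear pseudopolynomial time algorithm for subset sum. In *Proceedings of SODA*.

Bringmann, K. and Cassis, A. (2022). Faster knapsack algorithms via bounded monotone min-plus-convolution. arXiv:2205.08493.

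Bringmann, K., Dürr, A., and Polak, A. (2024). Even faster knapsack via rectangular monotone min-plus convolution and balancing. arXiv:2404.05681.

Caprara, A., Kellerer, H., Pferschy, U., and Pisinger, D. (2000). Approximation algorithms for knapsack problems with cardinality constraints. *European Journal of Operational Research*, 123(2):333–345.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2025). Weakly approximating knapsack in subquadratic time. arXiv:2504.15001.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2026). From convolution to knapsack approximation. arXiv:2611.22809.

Chi, S., Duan, R., Xie, T., and Zhang, T. (2022). Faster min-plus product for monotone instances. In *Proceedings of STOC*.

Cygan, M., Mucha, M., Węgrzycki, K., and Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1).

de Farias, I. R. and Nemhauser, G. L. (2003). A polyhedral study of the cardinality constrained knapsack problem. *Mathematical Programming*, 96(3):439–467.

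Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Li, W. and Lee, J. (2020). A faster FPTAS for knapsack problem with cardinality constraint. arXiv:1902.00919.

Lin, Y., Wang, M., Shen, Z.-J. M., Zhang, H., and Zhang, R. (working paper). Content promotion for online content platforms with network diffusion effect.

Lin, Y., Wang, M., Zhang, H., Zhang, R., and Shen, Z.-J. M. (2024). Content promotion for online content platforms with the diffusion effect. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2022.0172.

Sharir, M. and Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

## Appendix A: Proofs in Section 4

*Proof of Lemma 2:* Write $\Pi=[\pi_-,\pi_+]$. Replace $G_J$ by a finite grid that contains both endpoints and has consecutive ratios at most $1+2^{-J}/r$.

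An *assignment* $X$ chooses $(j_i,\pi_i)$ for some of the indices. Its *terms* are the numbers $\Delta_i=\Delta_i(j_i,\pi_i)$. Define

$$
D(X)=\sum_i\Delta_i,\qquad E(X)=\sum_i\Delta_i/\pi_i,\qquad D^-(X)=\sum_i\max\{-\Delta_i,0\}.
$$

We show that every nonempty set $I$ of indices has an assignment $X$ on at least half of its members with

$$
D(X)-\pi E(X)\le29J\delta\qquad\text{for all }\pi\in\Pi. \tag{7}
$$

Applying this to the unassigned indices at most $1+\log_2r$ times proves the lemma.

**Step 1: Balancing one scale.** Put $t=22J\delta$ and $I_0=I$. We consider $j=0,1,\dots$ in turn, maintaining $|I_j|\ge(1-\frac j{2J})|I|\ge|I|/2$.

If assigning $(j,\pi_+)$ to all of $I_j$ gives $D\le t$, then $D-\pi E=(1-\pi/\pi_+)D\le t$. If assigning $(j,\pi_-)$ to all of $I_j$ gives $D\ge t$, then $D-\pi E=(1-\pi/\pi_-)D\le0$. In either case (7) holds and we are done.

Otherwise, start with $(j,\pi_-)$ on all of $I_j$. Move the indices one at a time to the next grid price, and repeat until all have reached $\pi_+$. The value of $D$ starts below $t$, ends above $t$, and changes by at most $2\sigma_j$ per move. Hence two consecutive assignments $X^-,X^+$ satisfy

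$$
t-2\sigma_j\le D(X^-)\le t\le D(X^+)\le t+2\sigma_j.
$$

Together they use only two adjacent grid prices. Let $\nu_j$ be the reciprocal of the larger one. Every restriction $X$ of $X^-$ or $X^+$ to a subset of $I_j$ satisfies

$$
E(X)\ge\nu_j\big(D(X)-2^{-j}D^-(X)\big). \tag{8}
$$

If both $X^-$ and $X^+$ satisfy $E\ge\nu_j(D-t)$, put $j^*=j$ and go to Step 3. This must happen if $j=J$, because then $2^{-j}$ in (8) can be replaced by $2^{-J}/r$, and $2^{-J}D^-/r\le\delta\le t$.

**Step 2: Creating a reserve.** In the remaining case $j<J$. By (8), one of $X^-,X^+$ has $D^->2^jt=22J\sigma_j$. Its positive terms sum to $D+D^->20J\sigma_j$.

Each term has absolute value at most $\sigma_j$. We can therefore form $2J$ disjoint bundles of positive terms, each with sum in $[9\sigma_j,10\sigma_j]$. Likewise, we can form $2J$ disjoint bundles of negative terms, each with sum in $[-10\sigma_j,-9\sigma_j]$. Reserve a bundle of each sign with the fewest members, keeping their prices. The two bundles contain at most $|I|/(2J)$ indices in total. Remove them from $I_j$ to obtain $I_{j+1}$, and return to Step 1.

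Order each reserved bundle arbitrarily. The sums of their initial segments, including the empty one, extend from at most $-9\sigma_j$ to at least $9\sigma_j$, with gaps at most $\sigma_j$. Thus, for every $d\in[-4\sigma_j,9\sigma_j]$, there is a segment with sum in $[d-\sigma_j,d]$ and a segment with sum in $[d,d+\sigma_j]$. Either segment $X$ has terms of a single sign, so $D^-(X)\le5\sigma_j$. By (8),

$$
E(X)\ge\nu_j\big(D(X)-5\delta\big). \tag{9}
$$

**Step 3: Using the reserves.** Put $\nu_{-1}=0$ and $e_{j^*+1}=0$. We choose assignments $X_j$ and numbers $e_j$ for $j=j^*,\dots,0$ so that

$$
|e_j|\le2\sigma_j,\qquad(\nu_j-\nu_{j-1})e_j\ge0,\qquad E(X_j)\ge\nu_j(e_j-e_{j+1}).
$$

For $j=j^*$, choose $X_j\in\{X^-,X^+\}$ so that $e_j=D(X_j)-t$ has the required sign. For $j<j^*$, put $d=5\delta-e_{j+1}$, which lies in $[-4\sigma_j,9\sigma_j]$. Choose one of the two segments from Step 2 so that $e_j=D(X_j)-d$ has the required sign. The third property is then (9).

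The assignments $X_j$ use disjoint sets of indices, and their union $X$ includes $I_{j^*}$. Summation by parts gives

$$
E(X)\ge\sum_{j=0}^{j^*}\nu_j(e_j-e_{j+1})=\sum_{j=0}^{j^*}(\nu_j-\nu_{j-1})e_j\ge0.
$$

Also $D(X)=e_0+t+5j^*\delta\le29J\delta$. This proves (7). □

## Appendix B: Proofs in Section 5

We use three known results.

**(F1)** Consider $N$ continuous functions defined on intervals, any two of which cross at most twice. Their upper envelope has $\tilde{\mathcal O}(N)$ pieces. It can be computed in $\tilde{\mathcal O}(N)$ time if crossings can be computed in constant time (Sharir and Agarwal 1995).

**(F2)** Let $F,G$ be nondecreasing sequences of length at most $N$ with entries in $\{0,\dots,M\}$. A randomized algorithm computes $\max_{i+j=k}(F[i]+G[j])$ for all $k$, with high probability, in $\tilde{\mathcal O}(N\sqrt M)$ time (Bringmann et al. 2024, Theorem 7).

**(F3)** Let $u_1,\dots,u_{r'}\in[-U,U]$, and let $r$ divide $r'$. With probability at least $1-2e^{-\ell}$, the sum over a uniformly random set of $r'/r$ indices differs from $\sum_iu_i/r$ by $\mathcal O\big(\sqrt{\ell\sum_iu_i^2/r}+\ell U\big)$. This is Bernstein's inequality, which holds for sampling without replacement by Hoeffding (1963, Theorem 4).

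We also need a maximizing index $i$, called a *witness*, for each $k$ in (F2). All witnesses can be found in $\tilde{\mathcal O}(N\sqrt{M+N})$ time by the following standard isolation argument.

For an index set $S$, the sequences $2(F[i]+i)+\mathbb 1\{i\in S\}$ and $2(G[j]+j)$ are nondecreasing. Their convolution is odd at $k$ exactly when $S$ contains a witness for $k$. Sample sets $S$ at each of the densities $1,\frac12,\frac14,\dots$, down to about $1/N$. For each $k$, some density isolates a single witness with constant probability. Its binary digits are read by testing, for each digit, the members of $S$ in which that digit is $1$. Each candidate is checked against the known maximum. Polylogarithmic repetition makes the total failure probability within one application of Lemma 4 at most $2^{-\ell}$.

*Proof of Lemma 3:* Include every record of count $0$; there are at most two. Now fix a mark. The records that select only $v$, if there are any, have weights $w$ in a closed interval. Their height $h_v(w)$ is convex and piecewise quadratic. For $y\ge\min h_v$, define

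$$
\omega_v(y)=\max\{w:h_v(w)\le y\}.
$$

This function is the inverse of the strictly increasing part of $h_v$, followed by a constant. Its graph consists of linear pieces and arcs on which $y$ is quadratic in $w$. Any two such pieces cross at most twice. By (F1), we can compute $\omega=\max_v\omega_v$ in $\tilde{\mathcal O}(n_P)$ time.

A record $a$ of count $1$ with $z(a)\le2\Gamma$ has $h(a)\le2\Gamma+\kappa W=10\Gamma$. For each $j$, divide $[0,10\Gamma]$ into closed cells of length $\sigma_j/2$. For each cell that meets the domain of $\omega$ and each $\pi\in H_j$, find a point $y$ of the cell that maximizes $\omega(y)-y/\pi$. Store a record $b$ with $w(b)=\omega(y)$ and $h(b)\le y$. If $h(a)$ lies in the cell, then

$$
w(b)-y/\pi\ge\omega(h(a))-h(a)/\pi\ge w(a)-h(a)/\pi.
$$

Hence (4) holds with $\Delta=y-h(a)$.

Within a cell, the largest maximizer is nondecreasing in $\pi$. We find it for the median price by scanning the pieces of $\omega$, split the cell there, and recurse. The time for a cell is near-linear in $|H_j|$ plus its number of pieces. Each scale has $\mathcal O(\Gamma/\sigma_j)\cdot|H_j|=\tilde{\mathcal O}(\Gamma/\delta)$ pairs of a cell and a price, which gives both bounds. □

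*Proof of Lemma 4:* We perform one convolution for each scale $j$, price $\pi\in H_j$, pair of marks, and cap $Y\in\{\kappa/r,2\kappa/r,4\kappa/r,\dots,2\kappa\}$. It uses only the records with the chosen marks and with $h\le Y$.

**Construction.** Put $\sigma=\sigma_j/4$ and $\zeta=\delta Y/(4\kappa)$. Give each record $b$ a *cell*, an *offset* and a *score*:

$$
i(b)=\lfloor h(b)/\sigma\rfloor,\qquad o(b)=h(b)-\sigma\,i(b),\qquad y(b)=\Big\lfloor\frac{w(b)-o(b)/\pi}{\zeta}\Big\rfloor.
$$

Shift counts and cells so that their admissible ranges start at $0$. Let $I$ be twice the number of admissible cells. Let $S$ be the difference between the largest and smallest score, and shift all scores into $[S+1,2S+1]$.

For $0\le i<I$, let $T'[c,i]$ be the largest score of a record of $Q'$ with count $c$ and cell at most $i$. Store a pointer to that record, and put $T'[c,i]=0$ if none exists. The sequence

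$$
F[cI+i]=(4S+3)c+T'[c,i]
$$

is nondecreasing. Define $G$ from $Q''$ in the same way. Convolve $F$ and $G$ with witnesses. Whenever a witness points to two records, add their sum to $Q$.

**Covering property.** Let $a=a'+a''$ have $h(a)\le2\kappa$. Use the marks of $a'$ and $a''$ and the smallest cap $Y\ge h(a)$. Then $Y\le\kappa/r+2h(a)$, so $2\zeta\le\tau(a)$.

In shifted coordinates, put $c=c(a')+c(a'')$ and $i=i(a')+i(a'')<I$. At position $cI+i$, the split given by $a',a''$ has value at least $(4S+3)c+2S+2$. A split with a carry has total count $c-1$ and value less than $(4S+3)c$. A split without a carry that uses an empty entry has value at most $(4S+3)c+2S+1$. The witness therefore points to records $b',b''$ of total count $c$ with

$$
i(b')+i(b'')\le i(a')+i(a''),\qquad y(b')+y(b'')\ge y(a')+y(a'').
$$

Put $b=b'+b''$ and $\Delta=o(b')+o(b'')-o(a')-o(a'')$. Then $|\Delta|\le2\sigma=\sigma_j/2$. The first inequality gives $h(b)\le h(a)+\Delta$. The second gives $w(b)\ge w(a)+\Delta/\pi-2\zeta$. This is (4).

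**Size and time.** Write $k=k_r$, $\rho=\rho_r$ and $N=\sqrt k\,\rho\,\Gamma/\delta$. We have $\rho\le\sqrt k$ and $k\Gamma\le2$. Also $k\Gamma=\tilde{\mathcal O}(1/r)$, because $r\le2K\ell^2$.

By (6), there are $\tilde{\mathcal O}(\sqrt k)$ counts and $\tilde{\mathcal O}(\Gamma\rho/\sigma_j)$ cells. The sequences at scale $j$ thus have length $\tilde{\mathcal O}(N/2^j)$. Since $|H_j|=\tilde{\mathcal O}(2^j)$, all sequences together have length $\tilde{\mathcal O}(N)$. This bounds $|Q|$, and $N\le k\Gamma/\delta=\tilde{\mathcal O}(1/(r\epsilon))$.

To fill the tables, compute the upper convex hull of the points $(h,w)$ for each scale, cap, mark, count and cell. A binary search on this hull gives the best score for each price, and prefix maxima complete the table. This takes $\tilde{\mathcal O}(|Q'|+|Q''|+N)$ time.

We next bound $S$. The number $\kappa w=h-z$ lies in $[0,Y]$. By (6), it also lies in an interval of length $\tilde{\mathcal O}(\Gamma\rho)$. Moreover, $0\le\kappa o/\pi\le2\min\{Y,\Gamma\}$. Using $Y\ge\kappa/r=8\Gamma/(rW)$ and $\rho\delta\le1$, we obtain

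$$
S\le1+\tilde{\mathcal O}\Big(\frac{\min\{Y,\Gamma\rho\}}{\delta Y}\Big)\le1+\tilde{\mathcal O}\Big(\frac{\min\{1,rW\rho\}}{\delta}\Big)=\tilde{\mathcal O}\Big(\frac1{\rho\delta}\Big).
$$

All entries are therefore at most $M=\tilde{\mathcal O}(\sqrt k/(\rho\delta))$. The convolutions take $\tilde{\mathcal O}(N\sqrt M+N^{3/2})$ time in total, where

$$
N\sqrt M=\tilde{\mathcal O}\big(k^{3/4}\rho^{1/2}\Gamma\delta^{-3/2}\big)\le\tilde{\mathcal O}\big(k\Gamma\delta^{-3/2}\big),\qquad N^{3/2}\le\sqrt2\,k\Gamma\delta^{-3/2}.
$$

Both terms are $\tilde{\mathcal O}(\epsilon^{-3/2}/r)$. □

*Proof of Theorem 1:* It remains to prove the approximation guarantee. Fix $W$ and $a^*$ from Lemma 1(i), and let $V^*$ be the set selected by $a^*$.

**Step 1: Separating the optimal contents.** A group receives more than $\ell$ members of $V^*$ with probability at most $1/\ell!$. If it receives at most $\ell$, each trial places them in distinct leaves with probability at least $1/2$. Thus, except with probability $R(1/\ell!+2^{-\ell})$, every group has at most $\ell$ members of $V^*$ and a successful trial.

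Fix the first successful trial in each group. Together with the merges of step 2(c), these trials form a binary tree whose $r$ nodes at level $r$ partition $\mathcal V$. All merges in this tree succeed, except with probability at most $r_{\max}2^{-\ell}$.

**Step 2: Tracking a record.** Split $a^*$ among the leaves. Give mark $1$ to a leaf that contains a selected content with the largest $x_v-\underline x_v$, and mark $0$ to the other leaves.

At each level, apply Theorem 2 to the current parts $a_i$ and the lists before deletion, choosing the $b_i$ by a fixed rule. If all $b_i$ are admissible, they remain in their lists, and the sums over siblings become the parts at the next level. We stop if some $b_i$ is inadmissible or a merge fails.

Until we stop, the tracked full record has loss at most

$$
\Phi(a^*)+\mathcal O(\ell^3\delta)\le1-\mathrm{OPT}+\epsilon/3\le2\Gamma. \tag{10}
$$

By Lemma 1(ii), each of its parts has $z\le2\Gamma$ and $h\le2\kappa$. Lemmas 3 and 4 therefore supply the covering needed at the next application of Theorem 2. The first condition of (6) also holds. We now check the other two.

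**Step 3: Levels $r\ge R$.** The count of $b_i$ is at most $\ell$. The part of $a^*$ on the same node has height at most $\Gamma+\ell\kappa W=\Gamma+8\ell\Gamma$. The subtree has fewer than $2\ell^2$ nodes, and each replacement changes the height by at most $4\Gamma$. Hence $h(b_i)\le U:=10\ell^2\Gamma$. Since $K/r\le1$ and $0\le\kappa B/r\le8\Gamma$, condition (6) holds.

**Step 4: Levels $r<R$.** At level $R$, define $u_i^{R}=h(b_i)$. At a level $r'<R$, define $u_i^{r'}=h(b_i)-h(a_i)$. Set these numbers to zero if tracking stopped before they were defined. In all cases,

$$
|u_i^{r'}|\le U,\qquad\sum_i|u_i^{r'}|\le4\kappa,\qquad\frac1r\sum_i(u_i^{r'})^2\le\frac{4\kappa U}r\le320\,\ell^2\Gamma^2\rho_r^2.
$$

The numbers $u_i^{r'}$ are determined before the nodes of level $r'$ are put in random order. Conditional on this history, the level-$r'$ descendants of a fixed node at level $r<r'$ form a uniformly random set of $r'/r$ nodes. By (F3), their sum is within $\mathcal O(\ell^3\Gamma\rho_r)$ of $\sum_iu_i^{r'}/r$, except with probability $2e^{-\ell}$.

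Let $a=a_1+\dots+a_r$ be the tracked record on arrival at level $r$. The height $h(a_i)$ is the total of these descendant sums over the levels $r'=2r,4r,\dots,R$. The total of all $u_i^{r'}$ over the same levels is $h(a)$, which is within $4\Gamma$ of $\kappa B$. Including the replacement at level $r$, we obtain

$$
|h(b_i)-\kappa B/r|\le\mathcal O(\ell^4\Gamma\rho_r)+8\Gamma\le\ell^5\Gamma\rho_r.
$$

Replacements do not change counts. The group counts are at most $\ell$ and sum to $K$, so (F3) gives $|c(b_i)-K/r|=\mathcal O(\ell^2\sqrt{k_r})$, except with probability $2e^{-\ell}$. Thus (6) holds.

We have applied (F3) $\mathcal O(R\ell)$ times. Since $R<4/\epsilon$, all failure probabilities together are less than $1/3$ for large $C$. Outside these events, the final list contains a full record that satisfies (10). By Lemma 1(ii), the output has reward at least $\mathrm{OPT}-\epsilon/3\ge(1-\epsilon)\mathrm{OPT}$. □

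*Proof of Proposition 2:* Put $T=100N$. We create divisible items with linear rewards and a budget of $7T$. For each $t\in\{0,\dots,2N\}$ with $t>D_3[0]$, let $k(t)=\max\{k:D_3[k]<t\}$. The items are as follows.

| Type | Size | Full reward |
|---|---|---|
| 1, for each $i$ | $T+i+D_1[i]$ | $5T+D_1[i]$ |
| 2, for each $j$ | $2T+j+D_2[j]$ | $6T+D_2[j]$ |
| 3, for each $t$ | $4T-k(t)-t$ | $8T-t$ |

Every ratio of reward to size lies in $[3/2,6]$. After dividing the rewards by $6$, this is a CGP instance with $L=1$, $m=7T$, $q_v=0$, $A_v=m-\text{size}$ and $p_v=\text{reward}/(6\cdot\text{size})$. We argue in the undivided units.

A set with total size $S$ and total full reward $P$ earns at most $P-\frac32(S-7T)^+$. For a set of at most three items, let $dT$ be the sum of the leading terms of their sizes. Then $P\le(d+12)T+6N$ and $S\ge dT-12N$. If $d\ne7$, the set earns at most $18.5T+24N<19T-1$.

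If $d=7$, the set has one item of each type. Put $u=k(t)-i-j$ and $u'=D_1[i]+D_2[j]-t$. Then $P=19T+u'$ and $S=7T+u'-u$, so the set earns at most $19T+\min\{u,u'\}$. If $u,u'\ge0$, then

$$
D_1[i]+D_2[j]\ge t>D_3[k(t)]\ge D_3[i+j].
$$

Hence $\mathrm{OPT}\le19T-1$ in a negative instance. In a positive instance, take a violating pair $i,j$ and $t=D_1[i]+D_2[j]$. Then $u'=0$ and $u\ge0$, so the three items fit and $\mathrm{OPT}\ge19T$. Accuracy $\epsilon=1/(20T)$ distinguishes the two cases, and $n+1/\epsilon=\mathcal O(N)$. □
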